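\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\C{\mathbb C}
\def\R{\mathbb R}
\def\LL{\mathbb L}
\def\T{\mathcal T}
\def\K{\mathcal K}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}{\noindent{\bf Proof.}\quad}

\begin{document}

\title[Convex sets of realizations and a common Lyapunov factor]
{Compact convex sets of strictly generalized positive realizations
map linearly into one Lyapunov cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The realizations which satisfy the Positive Real Lemma with the same
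Lyapunov factor form a convex cone. We prove a converse. Every compact
convex set of strictly generalized positive realizations (in continuous
time, with no modes on the imaginary axis) is sent into one such cone by
a linear map which preserves all transfer functions. The map adds states,
but no unstable modes. In particular, a polytope of stable, strictly
positive systems has a realization which is affine in the parameters and
stays passive under arbitrary parameter variations. For fixed dimensions,
a fixed number of vertices, bounded data and margin $\eps$, we show that
$O(\log^2(1/\eps))$ states suffice. For stable systems of order at least
two and a definite Lyapunov factor, this order is optimal. Without
strictness the converse fails, already for a triangle of first order systems.
\end{abstract}

\maketitle

\section{Introduction}

The Positive Real Lemma turns a frequency domain property of one system
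into a matrix inequality for its realization. Here we ask what it can say
about a whole convex set of realizations. Write $\C_+$ and $\C_-$ for the
open right and left half planes, and $X>0$ ($X\geq0$) for a positive
definite (semidefinite) matrix. A $p\times p$-valued rational function
$\Psi$ is \emph{generalized positive} if $\Psi+\Psi^*\geq0$ on $i\R$, away
from the poles. It is \emph{positive} if it is analytic in $\C_+$ and the
inequality holds there. For $n,p\geq1$ we use the notation
\begin{equation}\label{eq:L}
L=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\in\C^{(n+p)\times(n+p)},
\qquad \Psi_L(s)=C(sI_n-A)^{-1}B+D .
\end{equation}
Minimality is never assumed. We call $L$ strictly generalized positive, or
just \emph{strict}, if $A$ has no eigenvalue on $i\R$ and
\[
\Psi_L(i\omega)+\Psi_L(i\omega)^*>0\qquad\text{for all }
\omega\in\R\cup\{\infty\}.
\]
We call $L$ \emph{stable} if the spectrum of $A$ lies in $\C_-$.
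A \emph{Lyapunov factor} is a matrix $H=\diag\{\hat H,I_p\}$ with $\hat H$
Hermitian and nonsingular. It defines the convex cones
\[
\LL(H)=\{L: HL+L^*H>0\},\qquad
\overline{\LL}(H)=\{L: HL+L^*H\geq0\}.
\]
The strict Positive Real Lemma \cite{GL,Ra}, combined with the inertia
theorem \cite[Section 2.4]{HJ}, reads as follows.

\begin{lemma}\label{lem:PRL}
A realization $L$ is strict if and only if $L\in\LL(H)$ for some Lyapunov
factor $H$. In that case $\hat H$ and $A$ have the same inertia.
\end{lemma}

Alpay and Lewkowicz \cite{AL} organized the realizations of generalized
positive functions by their Lyapunov factor. Inside one cone
$\overline{\LL}(H)$, realizations may be added as matrices, and the sum
again realizes a generalized positive function. A common factor is thus
sufficient for a convex set of realizations to consist of generalized
positive systems. It is far from necessary: even along a segment of strict
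realizations, the factor may have to vary. This is the familiar
conservatism of a common quadratic storage function.

We show that, for compact sets of strict realizations, the gap
disappears once non-minimal realizations are admitted. There are two main
results.

\begin{itemize}
\item The convex hull of a compact set $\K$ consists of strict
realizations if and only if some \emph{linear} map, which preserves all
transfer functions, sends $\K$ into a single cone $\LL(H)$. No unstable
modes need to be added. See Theorem \ref{thm:main}.

\item Let a polytope have $d+1$ vertices of norm at most $2$, and let its
distance from the non-strict realizations be at least $\eps\leq1/2$. Then
it has an affine realization in a single cone with at most
$c(n,p,d)\log^2(1/\eps)$ states, and $\hat H<0$ in the stable case. For
$n\geq2$ and $\hat H<0$, the order $\log^2(1/\eps)$ cannot be improved.
See Theorem \ref{thm:size}.
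\end{itemize}

In the stable case, $-x^*\hat Hx$ is a storage function for the new
family however its parameters vary in time. Hence the transfer functions
of a strictly passive polytope of systems cannot reveal whether it is
passive only for constant parameters, or for all parameter variations.

The paper is arranged as follows. Earlier work is discussed in Section
\ref{sec:hist}. Sections \ref{sec:chains} and \ref{sec:lift} contain the
construction, which converts a sum of squares identity for a Riccati
expression into an affine realization with a constant Lyapunov factor.
Section \ref{sec:main} applies it to compact convex sets. In Section
\ref{sec:rat} we solve the strict Lyapunov inclusion rationally in the
data, and in Section \ref{sec:size} we use this to count states.
Section \ref{sec:feedback} gives an application to output feedback, and
Section \ref{sec:end} contains concluding remarks.

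\section{Earlier work in perspective}\label{sec:hist}

The Positive Real Lemma for generalized positive functions is due to
Anderson and Moore \cite{AM}, and its formulation through the matrix $L$
appears in \cite{DDGK}. The cones $\LL(H)$ were studied in \cite{CL}. They
were used as sets of realizations in \cite{AL}, and later in \cite{Le}.
Three other lines of work are close to our question.

\begin{itemize}
\item \emph{Changing the realization.} Hespanha and Morse \cite{HM}
realize finitely many stabilizing controllers so that switching among them
is safe. Blanchini, Casagrande, Miani and Viaro \cite{BCMV} show that a
parametric family of stable transfer functions has a realization which is
stable under arbitrary parameter variations. Their realization comes from
the Cholesky factor of a parameter dependent Lyapunov matrix, so it is in
general not affine in the parameters. If affine dependence is given up, our
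problem too is solved by a pointwise change of coordinates. If it is
retained, Theorem \ref{thm:size} shows that the number of states needed
for a definite factor is not bounded in terms of $n$, $p$ and $d$.

\item \emph{Changing the Lyapunov function.} A strict matrix inequality
which is solvable at each point of a compact set has a polynomial solution
\cite{Bl}, and this can be certified by sums of squares \cite{SH}. There the
realization is kept and the factor depends on the parameters. We take such
certificates as a starting point.

\item \emph{Determinantal representations of multiples.} Kummer \cite{Ku}
proved that a smooth hyperbolic polynomial divides the determinant of a
definite pencil; see also \cite{KN}. Grinshpan, Kaliuzhnyi-Verbovetskyi,
Vinnikov and Woerdeman \cite{GKVW} obtained finite contractive realizations
of rational functions which are regular on the closure of a suitable
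bounded domain and have Agler norm less than one. From these papers we take
the idea of reading a larger pencil off a sum of squares identity. They
concern, respectively, Hermitian pencils without inputs, and linear
fractional dependence on complex variables. In our problem the transfer
function must be kept exactly, with real parameters entering affinely and
with no algebraic states.
\end{itemize}

Both bounds in Theorem \ref{thm:size} rest on Newman's work on rational
approximation \cite{Ne}. We use his approximant for the upper bound and his
integral estimate for the lower one.

\section{Triangular pencils and the removal of constraints}
\label{sec:chains}

Throughout, $\Delta\subset\R^d$ is a compact polytope which has nonempty
interior and contains the origin. A \emph{pencil} is an affine
matrix-valued function of $\theta\in\R^d$. Its adjoint is formed coefficient
by coefficient. A Hermitian form is called \emph{affine} if its matrix is a
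pencil. An identity between rational functions which holds on $\Delta$ also
holds for complex $\theta$, away from the poles.

\begin{lemma}\label{lem:cascade}
Let $G$ be a continuous, block lower triangular matrix function on a
compact set, whose diagonal blocks satisfy $G_{jj}+G_{jj}^*>0$. Then
$\Gamma G+G^*\Gamma>0$ on this set, for a constant diagonal $\Gamma>0$.
\end{lemma}

\pf Let $\Gamma=\diag\{I,\gamma I,\gamma^2I,\dots\}$. As $\gamma\to0$,
the matrix $\Gamma^{1/2}G\Gamma^{-1/2}$ tends uniformly to the block
diagonal part of $G$. \qed
\medskip

A \emph{chain of length $M$} is a column of $M$ rational functions
\[
w(\theta)=G(\theta)^{-1}b ,
\]
where $b$ is constant and $G$ is a lower triangular pencil whose diagonal
entries are positive on $\Delta$. Multiplying $G$ and $b$ by $G(0)^{-1}$, we
may assume $G(0)=I$. The \emph{length} of a scalar function is the least
length of a chain whose entries have this function in their linear span.

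\begin{observation}\label{obs:length}
An affine function has length at most $2$. The reciprocal of an affine
function which is positive on $\Delta$ has length $1$. The length of a sum
or of a product is at most the sum of the lengths. Functions of lengths
$M_1,\dots,M_k$ lie in the span of one chain of length $M_1+\dots+M_k$.
\end{observation}

Indeed, for an affine $f$ take
$G=\left(\begin{smallmatrix}1&0\\-f&1\end{smallmatrix}\right)$. For sums,
stack the chains. For the product of $c_1G_1^{-1}b_1$ and $c_2G_2^{-1}b_2$,
take
$G=\left(\begin{smallmatrix}G_1&0\\-b_2c_1&G_2\end{smallmatrix}\right)$ and
$b=\left(\begin{smallmatrix}b_1\\0\end{smallmatrix}\right)$.
\medskip

The next lemma starts from an affine form whose positivity is certified
only on a subspace that moves with $\theta$. It makes the form positive on
the whole space, by adding affine relations which hold on the subspace.

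\begin{lemma}\label{lem:static}
Let $w$ be a chain of length $M$, with $c_0w=1$ for a constant row $c_0$,
and put $W=w\otimes I_r$. Let $F$ and $Q$ be affine Hermitian forms on
$\C^{Mr}\times\C^p$, with $Q\geq0$ on $\Delta$. Assume that for some
$\delta>0$,
\begin{equation}\label{eq:static}
F(W\zeta,u)=\delta(|\zeta|^2+|u|^2)+Q(W\zeta,u)
\qquad(\theta\in\Delta,\ \zeta\in\C^r,\ u\in\C^p).
\end{equation}
Then $w$ is the initial part of a chain $w'$ of length $(1+r^2)M$ with the
following property. Put $W'=w'\otimes I_r$, and let $J$ be the truncation
with $JW'=W$. There is a pencil $Z$ such that $ZW'=0$ and the form
\[
F(Jz,u)+2\re\begin{pmatrix}z\\u\end{pmatrix}^{\!*}Zz
\]
is positive definite for every $\theta\in\Delta$.
\end{lemma}

\pf Put $\Pi=c_0\otimes I_r$, so that $\Pi W=I$. The affine form
\[
E(z,u)=F(z,u)-\delta(|\Pi z|^2+|u|^2)-Q(z,u)
\]
vanishes whenever $z=W\zeta$. Hence $E(z,u)=z^*E_1z+2\re u^*E_2z$, where
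the pencils $E_1=E_1^*$ and $E_2$ satisfy $W^*E_1W=0$ and $E_2W=0$. Write
$w=G^{-1}b$ and define
\[
\mathcal G=(G-bc_0)\otimes I_r,\qquad
\Lambda=(G^*\otimes I_r)^{-1}E_1W .
\]
Then
\begin{equation}\label{eq:mult}
\mathcal GW=0,\qquad
\mathcal G^*\Lambda=E_1W-\Pi^*W^*E_1W=E_1W .
\end{equation}
The $j$-th column $\lambda_j$ of $\Lambda$ solves
$(G^*\otimes I_r)\lambda_j=E_1(w\otimes e_j)$. The matrix $G^*\otimes I_r$
is upper triangular with a positive diagonal. So, if we append to $w$ the
entries of each $\lambda_j$ in reverse order, we get a chain
$w'=(G')^{-1}b'$ of length $M+r^2M$. All entries of $\Lambda$ are entries
of $w'$, and therefore $\Lambda=J'W'$ for a constant matrix $J'$. Put
\[
Z_1=J^*(E_1J-\mathcal G^*J')+J'^*\mathcal GJ .
\]
By \eqref{eq:mult} we have $Z_1W'=0$. Also $Z_1+Z_1^*=2J^*E_1J$.

Take $\Gamma$ from Lemma \ref{lem:cascade} for $G'$, and put
$Z_2=\Gamma G'\otimes I_r-(\Gamma b'\otimes I_r)\Pi J$. Then $Z_2W'=0$, and
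there are constants $a_1,a_2>0$ with
$2\re z^*Z_2z\geq a_1|z|^2-a_2|\Pi Jz|^2$ on $\Delta$. For
\[
Z=\begin{pmatrix}-\frac12Z_1+\frac{\delta}{a_2}Z_2\\ -E_2J\end{pmatrix}
\]
we have $ZW'=0$. The form in the statement equals
\[
\delta(|\Pi Jz|^2+|u|^2)+Q(Jz,u)+\tfrac{2\delta}{a_2}\re z^*Z_2z ,
\]
which is at least $\delta|u|^2+(\delta a_1/a_2)|z|^2$. \qed

\section{From a Riccati inclusion to a constant Lyapunov factor}
\label{sec:lift}

Let $L(\theta)$ be a pencil, partitioned as in \eqref{eq:L}. For $\eps>0$ put
\[
L^\eps=L-\tfrac\eps2\diag\{0,I_p\},\qquad R=D+D^*-\eps I_p ,
\]
and assume $R>0$ on $\Delta$. Given a scalar function $q>0$ and a Hermitian
$n\times n$ matrix function $P$, define
\begin{equation}\label{eq:ric}
Y=R^{-1}(B^*P+qC),\qquad S=q(PA+A^*P)-Y^*RY .
\end{equation}
By a Schur complement, as in \cite[Section 3]{AL},
\begin{equation}\label{eq:schur}
L^\eps\in\LL(\diag\{P/q,\,I_p\})\quad\Longleftrightarrow\quad S>0 .
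\end{equation}
We call $(q,P)$ a \emph{certificate of length $M$ and index $\kappa$} if on
$\Delta$
\begin{equation}\label{eq:cert}
qP=T_+^*T_+-T_-^*T_-,\qquad
\diag\{q,S\}=\delta I+\sum_j\ell_jU_j^*U_j ,
\end{equation}
where
\begin{itemize}
\item $\delta>0$, the sum is finite, and each $\ell_j$ is affine and
nonnegative on $\Delta$;
\item $T_+$ has $\kappa$ rows (it is absent if $\kappa=0$);
\item the functions $1$ and $q$, and all entries of $B^*P$, $Y$, $T_\pm$
and $U_j$, lie in the span of one chain of length $M$.
\end{itemize}

\begin{proposition}\label{prop:lift}
Suppose that $L(\theta)$ has a certificate of length $M$ and index
$\kappa$. Put
\[
N=n+(n+2p)\bigl(1+(n+p)^2\bigr)M .
\]
Then there are a pencil $\tilde L(\theta)$ of realizations with $N$ states
and a constant Lyapunov factor $H$, with $\hat H$ having at most $\kappa$
positive eigenvalues, such that
\[
\Psi_{\tilde L(\theta)}=\Psi_{L(\theta)}\quad(\theta\in\R^d),
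\qquad \tilde L(\theta)\in\LL(H)\quad(\theta\in\Delta).
\]
\end{proposition}

One would like to use the products of $w(\theta)$ with the old state as new
states. They cannot be driven by the input in an affine way. We therefore
replace $\theta$ by $\theta/(1+\tau^2s)$ inside $w$. Every affine relation
among the entries of $w$ then survives as an exact relation among the
states, up to a change of order $\tau$ in its coefficients.
\medskip

\pf \emph{Step 1: a static form.} Let $w$ be the chain of the
certificate, and choose constant rows with $c_0w=1$ and $cw=q$. A matrix $U$
with $n$ columns and entries in the span of $w$ can be written as
$\mathcal U(w\otimes I_n)$ with $\mathcal U$ constant. Hence there are
constant matrices $X$ and $K_0=K_0^*$, the latter with at most $\kappa$
positive eigenvalues, such that
\[
X(w\otimes I_n)=B^*P,\qquad (w\otimes I_n)^*K_0(w\otimes I_n)=qP .
\]
For $z=(z_1,z_2)\in\C^{Mn}\times\C^{Mp}$ and $u\in\C^p$ we abbreviate
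\[
\xi=(c_0\otimes I)z_1,\quad v=(c_0\otimes I)z_2,\quad
\rho=u-(c\otimes I)z_2,\quad
\dot z_1=(I\otimes A)z_1+(I\otimes B)z_2 .
\]
With $\gamma=\delta\eps$, define the affine form
\[
F(z,u)=2\re\bigl[z_1^*K_0\dot z_1+\rho^*(Xz_1-\gamma v)
+u^*\bigl(C(c\otimes I)z_1+Du\bigr)\bigr].
\]
If $z_1=w\otimes\xi$ and $z_2=w\otimes v$, then $\rho=u-qv$. The terms
containing $Bv$ cancel, and
\[
F=\xi^*S\xi+(u+Y\xi)^*R(u+Y\xi)+\eps|u|^2+2\gamma q|v|^2-2\gamma\re u^*v .
\]
By \eqref{eq:cert}, this is the sum of the constant positive definite form
\[
\delta|\xi|^2+\eps|u|^2+2\gamma\delta|v|^2-2\gamma\re u^*v
\]
and of an affine form in $(z,u)$ which is positive semidefinite on $\Delta$.
So, up to the order of coordinates, \eqref{eq:static} holds with $r=n+p$,
$\zeta=(\xi,v)$ and a suitable new $\delta$.

Apply Lemma \ref{lem:static}. From now on $w=G^{-1}b$ denotes the longer
chain, normalized by $G(0)=I$, and $c_0,c,X,K_0$ are padded with zeros. The
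formula for $F$ does not change. We obtain a pencil $Z$ which annihilates
all vectors $(w\otimes\xi,w\otimes v)$, and for which
\[
F'(z,u)=F(z,u)+2\re\begin{pmatrix}z\\u\end{pmatrix}^{\!*}Zz
\]
is positive definite on $\Delta$. Note that $b=w(0)$, so $c_0b=1$.
\medskip

\emph{Step 2: an affine realization and its relations.} For $\tau>0$ consider
the system with state $\mathbf x=(z_1,z_2,f,x)\in\C^N$ given by
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot z_1&=(I\otimes A)z_1+(I\otimes B)z_2, &
\tau\dot z_2&=b\otimes\rho+f,\\
\tau^2\dot f&=-(G\otimes I)f+(I-G)b\otimes\rho,\qquad &
\dot x&=Ax+Bu,
\end{aligned}
\end{equation}
and with output $y=Cx+Du$. Its realization matrix $L'(\theta)$ is a
pencil. Below, a dotted variable stands for the linear function of
$(\mathbf x,u)$ defined by \eqref{eq:sys}. Put also $e=x-(c\otimes I)z_1$.

Fix $\theta\in\R^d$ and let $|s|$ be large. Put
$\hat\theta=\theta/(1+\tau^2s)$, $\hat w=w(\hat\theta)$ and $\hat q=c\hat w$.
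Every pencil $V$ satisfies
\begin{equation}\label{eq:subst}
(1+\tau^2s)V(\hat\theta)=V(\theta)+\tau^2sV(0).
\end{equation}
For $V=G$ this gives $(\tau^2sI+G(\theta))(\hat w-b)=(I-G(\theta))b$. Given
$u$, let
\[
v=(\hat q+\tau s)^{-1}u,\qquad \xi=(sI-A)^{-1}Bv,
\]
and define $\mathbf x=\Xi(s,\theta)u$ by
\[
z_1=\hat w\otimes\xi,\quad z_2=\hat w\otimes v,\quad
f=(\hat w-b)\otimes\tau sv,\quad x=(\hat q+\tau s)\xi .
\]
This agrees with our abbreviations, since $c_0\hat w=1$, and it gives
$\rho=\tau sv$. Substitution in \eqref{eq:sys} shows that
$\dot{\mathbf x}=s\mathbf x$. Thus
\begin{equation}\label{eq:graph}
L'\begin{pmatrix}\Xi\\ I\end{pmatrix}
=\begin{pmatrix}s\,\Xi\\ \Psi_L\end{pmatrix}.
\end{equation}
The same vectors satisfy three relations:
\begin{equation}\label{eq:rel}
Z(\theta)z+\tau^2Z(0)\dot z=0,\qquad (c_0\otimes I)f=0,\qquad
e-\tau(A\xi+Bv)=0 .
\end{equation}
The first follows from $Z(\hat\theta)z=0$ and \eqref{eq:subst}, the second
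from $c_0\hat w=c_0b$, and the third from $e=\tau s\xi$. The left hand sides
of \eqref{eq:rel} are linear in $(\mathbf x,u)$, affine in $\theta$, and free
of $s$.

Define the square pencil $\mathcal Z$ by
\begin{align*}
\begin{pmatrix}\mathbf x\\u\end{pmatrix}^{\!*}\mathcal Z
\begin{pmatrix}\mathbf x\\u\end{pmatrix}
={}&\begin{pmatrix}z\\u\end{pmatrix}^{\!*}\bigl(Zz+\tau^2Z(0)\dot z\bigr)
-(Xz_1-\gamma v)^*(c_0\otimes I)f\\
&+\alpha\,e^*\bigl(e-\tau(A\xi+Bv)\bigr),
\end{align*}
where $\alpha>0$ is chosen below. The rows of $\mathcal Z$ are constant
combinations of the relations \eqref{eq:rel}. Hence
\begin{equation}\label{eq:ann}
\mathcal Z\begin{pmatrix}\Xi\\ I\end{pmatrix}=0 .
\end{equation}

\emph{Step 3: the Lyapunov factor.} Take $\Gamma$ from Lemma
\ref{lem:cascade} for $G$. For $\beta>0$ define a constant Hermitian $K$ by
\[
\mathbf x^*K\mathbf x=z_1^*K_0z_1-\frac\tau\gamma|Xz_1-\gamma v|^2
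-\beta\tau^2f^*(\Gamma\otimes I)f .
\]
It has at most $\kappa$ positive eigenvalues. Put $H_0=\diag\{K,I_p\}$. By
\eqref{eq:sys} we have $\tau\dot v=\rho+(c_0\otimes I)f$. So the Hermitian form of
\begin{equation}\label{eq:total}
H_0L'+L'^*H_0+\mathcal Z+\mathcal Z^*,
\end{equation}
evaluated at an arbitrary vector $(\mathbf x,u)$, is
\[
F'(z,u)+2\re u^*Ce+2\alpha|e|^2
+2\beta\re f^*\bigl[(\Gamma G\otimes I)f-\Gamma(I-G)b\otimes\rho\bigr]
+O(\tau).
\]
Here $O(\tau)$ collects the three terms
\[
-\tfrac{2\tau}\gamma\re(Xz_1-\gamma v)^*X\dot z_1,\qquad
2\tau^2\re\begin{pmatrix}z\\u\end{pmatrix}^{\!*}Z(0)\dot z,\qquad
-2\alpha\tau\re e^*(A\xi+Bv).
\]
For fixed $\alpha$ their coefficients are $O(\tau)$, uniformly on $\Delta$.

Use $(z,u,e,f)$ as coordinates. First choose $\alpha$ so large that the first
three summands are positive definite in $(z,u,e)$ on $\Delta$. Next choose
$\beta$ so small that the first four are positive definite in $(z,u,e,f)$.
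This is possible because $\Gamma G+G^*\Gamma>0$ and $\rho$ depends only on
$(z,u)$. Finally choose $\tau$ so small that \eqref{eq:total} is positive
definite on $\Delta$.

For small $\mu>0$, the matrix $\hat H=K-\mu I$ is nonsingular and has at most
$\kappa$ positive eigenvalues, and \eqref{eq:total} stays positive definite
with $H=\diag\{\hat H,I_p\}$ in place of $H_0$. The pencil
\[
\tilde L=L'+H^{-1}\mathcal Z
\]
therefore lies in $\LL(H)$ on $\Delta$. By \eqref{eq:ann}, equation
\eqref{eq:graph} holds with $\tilde L$ in place of $L'$. Its first row gives
$\Xi=(sI-\tilde A)^{-1}\tilde B$ for large $|s|$, and its second row then
gives $\Psi_{\tilde L}=\Psi_L$. \qed

\section{Convex sets of strict realizations}\label{sec:main}

We shall use the matrix version of Putinar's theorem, due to Scherer and
Hol \cite{SH}, in the following special case.

\begin{theorem}\label{thm:SH}
Let $\ell_1,\dots,\ell_k$ be affine functions such that
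$\{\ell_1\geq0,\dots,\ell_k\geq0\}$ is a nonempty compact polytope, and put
$\ell_0=1$. A Hermitian matrix polynomial which is positive definite on this
polytope equals $\sum_{j=0}^k\ell_jU_j^*U_j$ for some matrix polynomials $U_j$.
\end{theorem}

The Archimedean hypothesis of \cite{SH} holds here. Indeed, for large $a$ the
functions $a\pm\theta_i$ are nonnegative combinations of the $\ell_j$, and
\[
2a(a^2-\theta_i^2)=(a-\theta_i)(a+\theta_i)^2+(a+\theta_i)(a-\theta_i)^2 .
\]
The Hermitian case follows from the real symmetric one by separating real
and imaginary parts.

\begin{theorem}\label{thm:main}
For a nonempty compact set $\K\subset\C^{(n+p)\times(n+p)}$ the following
are equivalent.
\begin{itemize}
\item[(i)] Every matrix in the convex hull of $\K$ is strict.
\item[(ii)] There are an integer $N$, a Lyapunov factor $H$ and a
real-linear map $\Phi:\C^{(n+p)\times(n+p)}\to\C^{(N+p)\times(N+p)}$ such that
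\[
\Psi_{\Phi(L)}=\Psi_L\ \text{ for every }L,\qquad \Phi(\K)\subset\LL(H).
\]
\end{itemize}
If these hold, the number $\kappa$ of eigenvalues of $A$ in $\C_+$ is the same
for all $L\in\K$. One can choose $\hat H$ with exactly $\kappa$ positive
eigenvalues, and this is the least possible number. In particular, if $\K$
consists of stable realizations, one can take $\hat H<0$.
\end{theorem}

\pf (ii)$\Rightarrow$(i). Let $\tilde A$ be the state matrix of $\Phi(L)$.
If $L$ is minimal, then $\det(sI-A)$ divides $\det(sI-\tilde A)$. Minimal
realizations are dense, so this holds for every $L$. If $L$ is in the convex
hull of $\K$, then $\Phi(L)\in\LL(H)$ is strict, and hence so is $L$. Lemma
\ref{lem:PRL} also shows that $\hat H$ has at least as many positive
eigenvalues as $A$ has eigenvalues in $\C_+$.

(i)$\Rightarrow$(ii). Strict realizations have $\re\tr D>0$. By Lemma
\ref{lem:PRL} they form an open set, invariant under positive scaling. The
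convex cone generated by $\K$ meets the hyperplane $\re\tr D=1$ in a compact
convex set of strict realizations. Enclose this set in a polytope of strict
realizations which has nonempty interior in the hyperplane. In suitable
affine coordinates the hyperplane is $\{L(\theta):\theta\in\R^d\}$ and the
polytope is $\Delta\ni0$. Since no eigenvalue of $A(\theta)$ meets $i\R$, the
number $\kappa$ is constant on $\Delta$, and thus on $\K$.

By Lemma \ref{lem:PRL} and a partition of unity, there is a continuous
Hermitian $P_0(\theta)$ with
\begin{equation}\label{eq:P0}
L(\theta)\in\LL(\diag\{P_0(\theta),I_p\})\qquad(\theta\in\Delta).
\end{equation}
Its positive spectral subspaces form a vector bundle of rank $\kappa$. This
bundle has a continuous orthonormal frame, because $\Delta$ is contractible.
So $P_0=V_+^*V_+-V_-^*V_-$ with continuous $V_\pm$, where $V_+$ has $\kappa$
rows. By uniform approximation we may take $V_\pm$ to be polynomials and still
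have \eqref{eq:P0}. By compactness, \eqref{eq:P0} also holds for $L^\eps$ when
$\eps$ is small.

Put $q=(\det R)^2$, $P=qP_0$ and $T_\pm=qV_\pm$. Then $Y$ and $S$ in
\eqref{eq:ric} are polynomials, and $S>0$ on $\Delta$ by \eqref{eq:schur}.
Theorem \ref{thm:SH}, applied to $\diag\{q,S\}-\delta I$ with a small
$\delta>0$, gives \eqref{eq:cert}. Polynomials have finite length, so $(q,P)$
is a certificate of index $\kappa$.

Let $\tilde L(\theta)$ and $H$ be given by Proposition \ref{prop:lift}. The
hyperplane misses the origin, so the affine map
$L(\theta)\mapsto\tilde L(\theta)$ extends to a real-linear map $\Phi$. Since
$\LL(H)$ is a cone, $\Phi(\K)\subset\LL(H)$. For real $t\neq0$ we have
$\Psi_{tL}(s)=t\Psi_L(s/t)$. Hence $\Psi_{\Phi(L)}=\Psi_L$ whenever
$\re\tr D\neq0$, and by continuity for all $L$. Finally, $\hat H$ has at most
$\kappa$ positive eigenvalues, and at least $\kappa$ by the first part of the
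proof. \qed
\medskip

Strictness cannot be dropped, even if closed cones and factors of any
inertia are allowed.

\begin{example}\label{ex:triangle}
{\rm Put $g_0=1-\theta_1-\theta_2$, $g_1=\theta_1$ and $g_2=\theta_2$. On the
triangle $g_0,g_1,g_2\geq0$, the pencil
\[
L(\theta)=\begin{pmatrix}-1&\theta_1\\ \theta_2&0\end{pmatrix}
\]
realizes the positive functions $\theta_1\theta_2/(s+1)$. Suppose that a
pencil $\tilde L$ realizes the same functions and lies in
$\overline{\LL}(H)$ on the triangle. Then
$H\tilde L+\tilde L^*H=\sum g_jQ_j$ with constant $Q_j\geq0$. Choose
$\omega\in\R$ such that $\chi(\theta)=\det(i\omega I-\tilde A(\theta))$ is not
identically zero. Evaluating the form at the polynomial vector
$({\rm adj}(i\omega I-\tilde A)\tilde B,\ \chi)$ gives
\[
\frac{2|\chi|^2}{1+\omega^2}\,\theta_1\theta_2
=g_0\sigma_0+\theta_1\sigma_1+\theta_2\sigma_2,
\]
where the $\sigma_j$ are sums of squares of real polynomials. The
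lexicographically lowest monomial of a nonzero sum of squares has even
exponents. So the nonzero terms on the right have lowest monomials of
parities (even, even), (odd, even) and (even, odd), respectively, and these
cannot cancel. On the left the parity is (odd, odd), a contradiction.}\qed
\end{example}

\section{A rational solution of the strict Lyapunov inclusion}
\label{sec:rat}

The degrees of the polynomials used in Section \ref{sec:main} may grow as
$\K$ approaches the non-strict realizations. To count states we need a
solution whose degree does not grow.

Let $\Omega\subset\R^k$ be a basic closed semialgebraic set, that is, a set
defined by finitely many non-strict polynomial inequalities. Let $\T$ consist
of all finite sums of terms $gU^*U$, where $U$ is a matrix polynomial and $g$
is a (possibly empty) product of the defining polynomials. A rational
function is \emph{regular} if it can be written with a denominator which has
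no zero in $\Omega$. We need the following matrix form of the
Krivine--Stengle theorem; compare \cite{Ci}.

\begin{lemma}\label{lem:stengle}
If a Hermitian matrix polynomial $F$ is positive definite on $\Omega$, then
$tF\in I+\T$ for some scalar $t\in1+\T$.
\end{lemma}

\pf For a scalar $f>0$ there are $t_1,t_2\in\T$ with $t_1f=1+t_2$
\cite[Section 4.4]{BCR}. Then $(1+t_1+t_2)f=1+t_2+t_1f^2$, which settles the
scalar case. If $F$ is $m\times m$, then $2(\tr F)^{m-1}F-(\det F)I$ is
positive definite on $\Omega$. Apply symmetric Gaussian elimination to this
matrix and clear the denominators, which are products of leading principal
minors. We get $aF=a_0I+\sum_ia_ic_ic_i^*$, with polynomial columns $c_i$ and
polynomials $a,a_0,a_i$ which are positive on $\Omega$. Multiply this identity
by the product of the multipliers which the scalar case provides for
$a,a_0$ and the $a_i$. \qed

\begin{proposition}\label{prop:rat}
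Let $L(\lambda)$ be a matrix polynomial which is strict for every
$\lambda\in\Omega$. Then there is a regular Hermitian $\hat H(\lambda)$ such
that $L(\lambda)\in\LL(\diag\{\hat H(\lambda),I_p\})$ on $\Omega$.
\end{proposition}

The point is that $\Omega$ need not be compact.
\medskip

\pf For $a\geq0$ and $x,y\in\C^n$, put
\[
\varphi(x,y)=\min_u\bigl[\,2\re u^*(Cx+Du)+a|y-Ax-Bu|^2\,\bigr].
\]
The bracket is strictly convex in $u$, so $\varphi$ is a Hermitian form. It
suffices to find $a$ and a regular $\hat H$ for which
\begin{equation}\label{eq:goal}
\varphi(x,y)+2\re y^*\hat Hx\quad\text{is positive definite.}
\end{equation}
Indeed, the substitution $y=Ax+Bu$ then gives the Lyapunov inclusion.

By Lemma \ref{lem:PRL} and Finsler's lemma, at each $\lambda$ condition
\eqref{eq:goal} is solvable for all large $a$. The infimum of the admissible
$a$ is a locally bounded semialgebraic function on the closed set $\Omega$.
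Its supremum over $|\lambda|\leq r$ is a finite semialgebraic function of $r$,
and so it grows at most polynomially \cite[Section 2.6]{BCR}. Thus we may take
$a$ to be a polynomial in $\lambda$, and then $\varphi$ has regular
coefficients. Multiplying \eqref{eq:goal} by a positive polynomial, we may
assume that they are polynomials.

Let $F(\omega)$ be the matrix of $x\mapsto\varphi(x,i\omega x)$. The matrix
$F(\omega)/(1+\omega^2)$ is an affine function of the point
$\bigl(\frac{1-\omega^2}{1+\omega^2},\frac{2\omega}{1+\omega^2}\bigr)$ of the
unit circle. As \eqref{eq:goal} is solvable pointwise, it is positive
definite on the whole circle, including the point $\omega=\infty$. Lemma
\ref{lem:stengle}, applied on the product of $\Omega$ and the circle, gives
$t\in1+\T$ with $t^2F/(1+\omega^2)\in I+\T$. Multiply by
$(1+\omega^2)^{m+1}$, with $m$ large and even. We obtain
\begin{equation}\label{eq:omega}
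\chi(\omega)^2F(\omega)=(1+\omega^2)^{m+1}I
+\sum_jg_j(\lambda)U_j(\omega)^*U_j(\omega).
\end{equation}
Here $g_j\geq0$ on $\Omega$, and the $U_j$ have degree at most $m+1$ in
$\omega$. The real polynomial
$\chi=(1+\omega^2)^{m/2}t=\sum_{j=0}^m\chi_j(i\omega)^j$ has $|\chi_m|\geq1$.
All coefficients are polynomials in $\lambda$.

For $\xi=(\xi_0,\dots,\xi_{m+1})\in(\C^n)^{m+2}$ write
$\xi'=(\xi_0,\dots,\xi_m)$ and $\xi''=(\xi_1,\dots,\xi_{m+1})$, and put
$E=(\chi_0I,\dots,\chi_mI)$. The right hand side of \eqref{eq:omega}, as a
form in $x$, is the value at $\xi_j=(i\omega)^jx$ of a Hermitian form
$\Theta(\xi)$ which is polynomial in $\lambda$ and satisfies
\[
\Theta(\xi)\geq\sum_j\binom{m+1}{j}|\xi_j|^2\qquad\text{on }\Omega .
\]
By \eqref{eq:omega}, the form $\Theta(\xi)-\varphi(E\xi',E\xi'')$ vanishes on
these vectors. Let $\Theta'_{jl}$ be the blocks of this difference. Then the
polynomial $\sum\Theta'_{jl}\zeta^j\eta^l$ vanishes for $\zeta=-\eta$, so it is
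divisible by $\zeta+\eta$. (This is the usual device of \cite{WT}.) The
coefficients of the quotient form a Hermitian matrix $V$, polynomial in
$\lambda$, with
\begin{equation}\label{eq:V}
\Theta(\xi)=\varphi(E\xi',E\xi'')+2\re\,\xi''^*V\xi' .
\end{equation}
Since $\chi_m\neq0$, for any $\xi'$ we can choose $\xi_{m+1}$ to give $E\xi''$
any prescribed value.

The matrix $\left(\begin{smallmatrix}V&E^*\\E&0\end{smallmatrix}\right)$ is
nonsingular on $\Omega$. Indeed, suppose that $V\xi'+E^*\mu=0$ and $E\xi'=0$,
and arrange $E\xi''=0$. Then \eqref{eq:V} gives $\Theta(\xi)=0$. So $\xi=0$,
and hence $\mu=0$. Let $-\hat H$ be the lower right block of the inverse. It is
Hermitian and regular. Given $x$ and $y$, there is $\xi$ with
\[
E\xi'=x,\qquad V\xi'=E^*\hat Hx,\qquad E\xi''=y .
\]
By \eqref{eq:V}, $\varphi(x,y)+2\re y^*\hat Hx=\Theta(\xi)$, which is positive
unless $x=y=0$. \qed

\section{The number of states needed}\label{sec:size}

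The \emph{margin} of a realization is its distance, in the spectral norm,
from the set of non-strict realizations.

\begin{theorem}\label{thm:size}
Let $n,p,d\geq1$.

(I) There is a constant $c=c(n,p,d)$ with the following property. Let
$0<\eps\leq\frac12$, and let $L_0,\dots,L_d$ be realizations as in
\eqref{eq:L}, of norm at most $2$, all of whose convex combinations have
margin at least $\eps$. Then there are a Lyapunov factor $H$ and realizations
$\tilde L_0,\dots,\tilde L_d\in\LL(H)$ with
\[
N\leq c\log^2(1/\eps)
\]
states, such that
\begin{equation}\label{eq:same}
\Psi_{\sum t_j\tilde L_j}=\Psi_{\sum t_jL_j}\qquad\text{whenever }
t_j\geq0,\ \textstyle\sum t_j=1 .
\end{equation}
If the $L_j$ are stable, one can take $\hat H<0$.

(II) If $n\geq2$ and $0<\eps\leq6^{-3}$, there are stable $L_0,\dots,L_d$ as
in part (I) for which \eqref{eq:same}, with $\tilde L_j\in\overline{\LL}(H)$
and $\hat H<0$, implies
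\[
N\geq\frac{1}{18\pi^2}\log^2(1/\eps).
\]
\end{theorem}

\pf (I) Put $g_j=\theta_j$ for $1\leq j\leq d$ and $g_0=1-\sum\theta_j$. Let
$\Delta$ be the simplex $\{g_0,\dots,g_d\geq0\}$, and $L(\theta)=\sum g_jL_j$.
By Proposition \ref{prop:lift}, it suffices to find a certificate of length
$O(\log^2(1/\eps))$ which has index $0$ in the stable case. Below, ``bounded''
and the letter $c$ refer to constants which depend only on $n,p,d$.
\medskip

\emph{Step 1: identities which are uniform in the data.} The tuples
$(L_0,\dots,L_d,\eps,\eps^{-1})$ which satisfy the hypothesis form a closed
semialgebraic set. The inertia of the state matrices is locally constant on
it, so its stable and non-stable parts are both closed. By the finiteness
theorem \cite[Section 2.7]{BCR}, each part is a finite union of basic closed
sets. It suffices to treat one such set $\Omega_0$. Put
$\Omega=\Omega_0\times\Delta$.

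On $\Omega$ the realization $L^\eps(\theta)$ is strict. Proposition
\ref{prop:rat} gives it a factor with $\hat H=P_0/h^2$, where $P_0$ and $h$ are
polynomials and $h$ is real and has no zero in $\Omega$. In the stable case
$P_0<0$. Then, using Lemma \ref{lem:stengle} and replacing $(P_0,h)$ by
$(t^2P_0,th)$, we may assume that $-P_0\in\T$.

For a scalar $t\in1+\T$ put
\[
q=(th\det R)^2,\qquad P=(t\det R)^2P_0 .
\]
Then $Y$ and $S$ in \eqref{eq:ric} are polynomials, and $S>0$ on $\Omega$ by
\eqref{eq:schur}. Let $q_1,S_1$ be the values of $q,S$ for $t=1$. In general
$q=t^2q_1$ and $S=t^4S_1$. Take for $t$ the product of the multipliers which
Lemma \ref{lem:stengle} gives for $q_1$ and for $S_1$. Then
$\diag\{q,S\}\in I+\T$.

Now fix a point of $\Omega_0$. The defining polynomials of $\Omega_0$ become
nonnegative numbers. Writing $g_J=\prod_{j\in J}g_j$ for
$J\subset\{0,\dots,d\}$, we get
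\begin{equation}\label{eq:pre}
\diag\{q,S\}=I+\sum_Jg_JU_J^*U_J,\qquad
-P_0=\sum_Jg_JV_J^*V_J\ \ \text{(stable case)}.
\end{equation}
All matrices here are polynomials in $\theta$, of bounded size and degree,
with coefficients of modulus at most $c\eps^{-c}$.
\medskip

\emph{Step 2: replacing the products $g_J$ by squares.} For $m\geq5$ let
$a(x)=\prod_{k=0}^{m-1}(x+e^{-k/\sqrt m})$, and define
\[
\phi(x^2)=x\,\frac{a(x)-a(-x)}{a(x)+a(-x)} .
\]
Newman \cite{Ne} proved that $|\phi(t)-\sqrt t\,|\leq\eta:=3e^{-\sqrt m}$ on
$[0,1]$. Note that $\eta<1$. The real rational function $\phi$ has degree at
most $m$. Its finite poles are negative, since $|a(x)|=|a(-x)|$ forces
$x\in i\R$, and $a(0)\neq0$. Put
\[
\psi(t)=\frac{t-\phi(t)^2}{3\eta},\qquad
\psi_j=\psi(g_j),\qquad \phi_J=\prod_{j\in J}\phi(g_j).
\]
Then $|\psi|\leq1$ on $[0,1]$, and
\begin{equation}\label{eq:phiJ}
\phi_J^2=\prod_{j\in J}(g_j-3\eta\psi_j).
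\end{equation}

In the stable case let $P_0'=-\sum\phi_J^2V_J^*V_J$, and otherwise let
$P_0'=P_0$. Put $P'=(t\det R)^2P_0'$, and let $Y',S'$ be given by
\eqref{eq:ric} for the pair $(q,P')$. Their entries are polynomials in $\theta$
and in the entries of $P_0'$. We show that $(q,P')$ is the required
certificate.

In the stable case $qP'=-T_-^*T_-$, where $T_-$ stacks the matrices
$t^2h(\det R)^2\phi_JV_J$. Otherwise take $T_\pm=\frac12(I\pm qP')$. Next,
\eqref{eq:pre} and \eqref{eq:phiJ} give
\begin{equation}\label{eq:err}
\diag\{q,S'\}=I+\sum_J\phi_J^2U_J^*U_J
+\eta F(\theta,\psi_0,\dots,\psi_d).
\end{equation}
Here $F$ is a Hermitian matrix polynomial of bounded degree in $2d+1$
variables $y_i$. Its coefficients are at most $c\eps^{-c}$ in modulus,
uniformly in $m$.

Fix a basis $\{F_k\}$ of the real space of Hermitian polynomials of this size
and degree. Choose $c$ with $cI\pm F_k>0$ on the cube $[-1,1]^{2d+1}$, and apply
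Theorem \ref{thm:SH} to these finitely many polynomials. If
$\eta\leq\eps^c/c$ with $c$ large enough, then $\frac12I+\eta F$ is a
nonnegative combination of $I$ and the $cI\pm F_k$. So it is a sum of boundedly
many terms $\ell U^*U$, with $\ell\in\{1,1\pm y_i\}$ and $U$ of bounded size and
degree. This choice of $\eta$ requires only $m=O(\log^2(1/\eps))$.

The weights $1\pm\theta_i$ are affine and nonnegative on $\Delta$. It remains
to treat the weights $1\pm\psi_j$. Let $a_0$ be the denominator of $\phi$. Then
$a_0^2(1\pm\psi)$ is a polynomial of degree at most $2m+1$, nonnegative on
$[0,1]$. By Luk\'acs' theorem \cite[Theorem 1.21.1]{Sz} it has the form
$ta_1^2+(1-t)a_2^2$ or $a_1^2+t(1-t)a_2^2$, with $\deg a_1,\deg a_2\leq m$.
Moreover, $t(1-t)=t(1-t)^2+(1-t)t^2$. Thus $1\pm\psi_j$ is a sum of at most
three squares of rational functions of $g_j$, with weights $1$, $g_j$ or $1-g_j$.
Together with \eqref{eq:err}, this gives \eqref{eq:cert} with $\delta=\frac12$.
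\medskip

\emph{Step 3: the length.} We have used boundedly many rational functions of
the $g_j$. Each has degree $O(m)$ and only negative finite poles. Each is
therefore a product of $O(m)$ affine functions and reciprocals of positive
affine functions. The certificate has boundedly many entries, and each entry
is a polynomial of bounded degree in $\theta$ and in these functions. By
Observation \ref{obs:length} its length is $O(m)$, and part (I) follows.
\medskip

(II) Let $\sigma=\eps^{1/3}\leq\frac16$, and for $0\leq t\leq1$ put
\[
L(t)=\begin{pmatrix}-\sigma&1&0\\-t&-\sigma&\sigma^2\\
\sigma^2&0&1\end{pmatrix},\qquad
\Psi_{L(t)}(s)=1+\frac{\sigma^4}{(s+\sigma)^2+t}.
\]
For larger $n$ or $p$, extend $A$ by $-I$, extend $D$ by $I$, and extend $B,C$
by zeros. Take $L_0=L(0)$ and $L_1=\dots=L_d=L(1)$. These are stable and have
norm at most $2$. The Schur triangular form of $A$ gives
$\|(i\omega I-A)^{-1}\|\leq\sigma^{-1}+2\sigma^{-2}\leq3\sigma^{-2}$. After a
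perturbation of $L(t)$ of norm less than $\sigma^3$, this bound is at most
$6\sigma^{-2}$, and so
\[
\|C(i\omega I-A)^{-1}B\|\leq24\sigma^2\leq\tfrac23,\qquad
\tfrac12(D+D^*)>\tfrac23I .
\]
Hence the margin is at least $\eps$.

Suppose that \eqref{eq:same} holds with $N$ states and $\hat H<0$. After a
change of coordinates $\hat H=-I$. We then have an $N\times N$ pencil
$\tilde A(t)$ which, for $0\leq t\leq1$, satisfies $\tilde A+\tilde A^*\leq0$ and
has the eigenvalues $-\sigma\pm i\sqrt t$. The matrix polynomial
$(-\sigma+i\omega)I-\tilde A(\omega^2)$ is therefore identically singular. Its
minors provide a nonzero polynomial null vector $x(\omega)$ of degree at most
$2N$. Define polynomials
\[
f_1(\omega)=x(\bar\omega)^*x(\omega),\qquad
f_2(\omega)=x(-\bar\omega)^*x(\omega),\qquad
F_k(\omega^2)=f_k(\omega)f_k(-\omega).
\]
Both $F_1$ and $F_2$ are nonzero and have degree at most $4N$.

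Put $x_\pm=x(\pm\omega)$. For real $\omega$ we have
$F_1(\omega^2)=|x_+|^2|x_-|^2$ and $F_2(\omega^2)=|x_-^*x_+|^2$. If
$t=\omega^2\leq1$, the Cauchy--Schwarz inequality for the form
$-(\tilde A(t)+\tilde A(t)^*)$ gives
\[
(\sigma^2+t)F_2(t)\leq\sigma^2F_1(t).
\]
For imaginary $\omega$ the two expressions are interchanged, and so
$0\leq F_1(-t)\leq F_2(-t)$. Hence, for all but finitely many $t\in(0,1]$,
\begin{equation}\label{eq:ratio}
\left|\frac{F_2(t)}{F_2(-t)}\right|\cdot
\left|\frac{F_1(-t)}{F_1(t)}\right|\leq\frac{\sigma^2}{t}.
\end{equation}
The left hand side is a product of at most $8N$ factors
$|t+\zeta|/|t-\zeta|$ with $\zeta\in\C$. As in \cite{Ne}, each of them satisfies
\[
\int_{\sigma^2}^1\log\left|\frac{t+\zeta}{t-\zeta}\right|\frac{dt}t
\geq\int_0^\infty\log\frac{\bigl|t-|\zeta|\bigr|}{t+|\zeta|}\,\frac{dt}t
\geq-\frac{\pi^2}2 .
\]
Take logarithms in \eqref{eq:ratio} and integrate against $dt/t$ over
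$[\sigma^2,1]$. This gives $-4\pi^2N\leq-2\log^2(1/\sigma)$, which is the
claim. \qed

\section{Affine interpolation of output feedback controllers}
\label{sec:feedback}

Consider a fixed plant $\dot x=A_0x+B_0u$, $y=C_0x$. The following
consequence of Theorem \ref{thm:main} uses the Youla parametrization in the
same way as \cite{HM} and \cite{BCMV}. The new feature is that the
controller matrices are still interpolated affinely.

\begin{corollary}
Let $\K$ be a nonempty compact convex set of controller realizations of a
fixed order, each of which makes the closed loop state matrix stable. Then
there is an affine map from $\K$ to controller realizations of a larger order,
which preserves the transfer function of each controller, and for which all
closed loop state matrices satisfy $XA_{\rm cl}+A_{\rm cl}^*X<0$ with the
same $X>0$.
\end{corollary}

\pf The plant is stabilizable and detectable. Choose $F$ and $J$ such that
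$A_0+B_0F$ and $A_0+JC_0$ are stable, and consider the equations
\begin{equation}\label{eq:youla}
\dot{\hat x}=A_0\hat x+B_0u-Je,\qquad y=C_0\hat x+e,\qquad u=F\hat x+v .
\end{equation}
Together with a controller $y\mapsto u$ from $\K$, they define a system
$e\mapsto v$. Its realization is affine in that of the controller, and its
state matrix is the original closed loop matrix. Pad its inputs or outputs
with zeros to make it square, and add a large multiple of $I$ to its
feedthrough. We obtain a compact convex set of stable strict realizations.
Apply Theorem \ref{thm:main}, then remove the added feedthrough and the
padding. This gives realizations of the maps $e\mapsto v$ which are affine on
$\K$, and whose state matrices $\tilde A$ have a common quadratic Lyapunov
function.

Combine these realizations with \eqref{eq:youla}, now with $y$ as input and
$u$ as output. For large $|s|$ the transformed equations have a unique
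solution, and the original controller provides one. So its transfer function
is recovered. Let $z$ be the state belonging to $\tilde A$. In the coordinates
$(x-\hat x,\,z,\,\hat x)$ the closed loop matrix is block lower triangular,
with diagonal blocks $A_0+JC_0$, $\tilde A$ and $A_0+B_0F$. After a constant
block diagonal similarity, Lemma \ref{lem:cascade} applies to $-A_{\rm cl}$.
\qed

\section{Concluding remarks}\label{sec:end}

\noindent 1. Real data.\\
If the given realizations are real, the new ones can be taken real at the
price of doubling the states, including the unstable ones. Write $\tilde L$
and $H$ as real matrices of twice the size, and delete the inputs and outputs
which carry the imaginary parts.
\medskip

\noindent 2. Discrete time.\\
The construction uses arbitrarily fast modes, and the analogous statement for
the unit disk is false. The matrices
$\frac14\left(\begin{smallmatrix}0&3-4t\\3+4t&0\end{smallmatrix}\right)$,
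$|t|\leq1$, have their eigenvalues in the open unit disk. If a pencil
$\tilde A_0+t\tilde A_1$ has these eigenvalues for $|t|\leq1$, it has them for
all $t$, and so $i$ is an eigenvalue of $\tilde A_1$. Then
$\tilde A_0\pm\tilde A_1$ cannot both be strict contractions in the same norm.
\medskip

\noindent 3. The constant and the inertia.\\
Our proof gives no useful estimate of $c(n,p,d)$. For non-stable data,
Theorem \ref{thm:main} keeps the number of unstable modes, while Theorem
\ref{thm:size} bounds the number of states. We do not know whether both can be
achieved at once.
\medskip

\noindent 4. Closed cones.\\
By Example \ref{ex:triangle}, some convex sets of non-strict realizations have
no affine realization in any cone $\overline{\LL}(H)$. It remains open to
characterize those which have one.

\end{document}
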